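# A SHORT PROOF OF THE CORRECTED CENTRAL LIMIT THEOREM FOR THE kNN RATIO ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-nearest neighbor (kNN) ratio estimator of He, Feng, and Song (2023) estimates a steady-state mean at a bootstrapped parameter by pooling regenerative cycles run at nearby parameters. We prove its central limit theorem by rerunning the pooled cycles at the bootstrapped parameter with the same random numbers. A second-moment calculation then reduces the problem to the central limit theorem for i.i.d. variables. The limiting variance in the original statement is incorrect, and we correct it. Under a subset of the original hypotheses, the corrected theorem holds for almost every bootstrapped parameter and for the whole original range of $k$. It holds at every interior parameter at which the cycle's distribution and second moments are continuous. Examples show that the original hypotheses imply neither the printed variance nor convergence at every parameter.

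## 1 INTRODUCTION

When the input distributions of a simulation are fitted to data, their estimation error carries over to the output. The bootstrap measures this effect, but it requires a performance estimate at each of many resampled parameters. For regenerative models, He, Feng, and Song (2023), hereafter HFS, lower the cost by pooling the cycles simulated at the $k$ nearest of $n$ design points. Their Theorem 1 is a central limit theorem (CLT) for the resulting ratio estimator.

HFS omit their proofs. The development leading to their theorem uses a kNN density estimator, the distribution of the neighbor radius, bias and variance expansions, and a Taylor expansion of the ratio. The theorem also assumes third moments. A journal-length sequel exists (He, Feng, and Song 2024), but we had access only to its abstract, and our comments concern the 2023 statement.

Asymptotic normality of kNN regression is classical; see Mack (1981) and Biau and Devroye (2015, Theorem 14.4). Stute (1984) obtains a CLT at almost every point for a smoothed univariate version. The usual approach treats the neighbors' responses as a triangular array, for which one verifies convergence of the variances and a Lindeberg or Lyapunov condition. Portier (2021) proves a functional CLT under entropy, uniform integrability and covariance continuity conditions. Bugni, Canay, and Kim (2026) compare the responses with an i.i.d. sample in total variation, using a mixture representation and Hellinger bounds under quadratic mean differentiability. The hypotheses of HFS provide neither covariance continuity nor this differentiability.

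We instead compare the pooled cycles with an i.i.d. sample in mean square. The ingredients are known. Dombry, Modeste, and Pic (2023) couple the neighbors' responses with a sample from the target distribution to obtain Wasserstein error bounds; see also Bénézet, Cheng, and Jaimungal (2024). The stability of normalized sums under mean-square couplings goes back to Mallows (1972) and Bickel and Freedman (1981). Controlling neighbor averages by ball averages at Lebesgue points is standard; see Devroye (1981).

Our contribution is to combine these ideas into a three-step proof. A single coupling error, which may vanish arbitrarily slowly, replaces the convergence of variances, the Lindeberg condition and the separate analysis of the pooled denominator. The only probabilistic limit theorems needed are the CLT and the weak law for i.i.d. variables with a fixed distribution, together with Slutsky's lemma. No density estimator, order-statistic distribution, bias expansion or third moment appears.

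Section 2 states the problem and the correction, and Section 3 defines the coupling. Section 4 contains the proof. Section 5 shows why the original statement has to be amended.

## 2 PROBLEM STATEMENT

We condition throughout on the fitted parameter $\widehat\theta$ and suppress it. The simulation parameters $\theta_1,\dots,\theta_n\in\mathbb R^d$ are i.i.d. with pdf $f$ and support $\Theta=\{f>0\}$. The bootstrapped parameter $\tilde\theta$ has a pdf, lies in $\Theta$, and is independent of the simulation experiment. Positivity of $f(\tilde\theta)$ is implicit in HFS, who divide by it. Conditioning on $\tilde\theta$ amounts to fixing its value, which we denote by $x$.

A regenerative cycle run at $\theta$ returns its reward and its positive length,
$$C(\theta,U)=\big(Y(\theta,U),A(\theta,U)\big).$$
Here $C$ is jointly measurable, and $U$, uniform on $(0,1)$, encodes the random numbers of the cycle. This is no restriction, since every probability kernel into $\mathbb R^2$ has such a representation (Kallenberg 2002, Lemma 3.22). Put $y(\theta)=\mathbb E[Y(\theta,U)]$ and $a(\theta)=\mathbb E[A(\theta,U)]$. The steady-state mean is $\eta(\theta)=y(\theta)/a(\theta)$.

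At each simulation parameter, $r$ cycles are run, all with independent random numbers. Let $\theta_{(i)}$ be the $i$th closest simulation parameter to $x$, and let $U_{ij}$ drive its $j$th cycle. For a real function $H(\theta,u)$, write
$$\widehat H=\frac1{rk}\sum_{i=1}^k\sum_{j=1}^r H(\theta_{(i)},U_{ij}).$$
The kNN ratio estimator is $\widehat\eta_{kNN}(x)=\widehat Y/\widehat A$. With $D=Y-\eta(x)A$, its error is exactly
$$\widehat\eta_{kNN}(x)-\eta(x)=\widehat D/\widehat A. \tag{1}$$
Let $\sigma^2=\mathrm{Var}[D(x,U)]$. The result to be proved is
$$\sqrt{rk}\,\big(\widehat\eta_{kNN}(x)-\eta(x)\big)\xrightarrow{\mathscr D}\mathscr N\!\left(0,\frac{\sigma^2}{a(x)^2}\right). \tag{2}$$

HFS print the variance as $\sigma^2/V_d$, where $V_d$ is the volume of the unit ball. This cannot be correct. Replacing $(Y,A)$ by $(2Y,2A)$, which is a change of time unit, preserves their hypotheses and the estimator but multiplies $\sigma^2$ by four.

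## 3 PROPOSED COUPLING

Rerun each pooled cycle at $x$, keeping its random numbers, and define
$$H^*=\frac1{rk}\sum_{i=1}^k\sum_{j=1}^r H(x,U_{ij}).$$
The ranking of the neighbors depends only on $\theta_1,\dots,\theta_n$. Hence the $U_{ij}$ are i.i.d. and independent of these parameters. In particular, $Y^*/A^*$ is the standard regenerative estimator from $rk$ i.i.d. cycles at $x$. These reruns are used only in the proof.

We measure the effect of moving one cycle from $\theta$ to $x$ by
$$\delta(\theta)=\mathbb E\|C(\theta,U)-C(x,U)\|^2 .$$
Let $B_h$ be the set of points of $\Theta$ within distance $h$ of $x$, and put
$$F(h)=\int_{B_h}f(\theta)\,\mathrm d\theta,\qquad \varepsilon(h)=\frac1{F(h)}\int_{B_h}\delta(\theta)f(\theta)\,\mathrm d\theta .$$
We call $x\in\Theta$ *regular* if
$$\liminf_{h\downarrow0}\frac{F(h)}{h^d}>0\qquad\text{and}\qquad\lim_{h\downarrow0}\varepsilon(h)=0. \tag{3}$$
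Lemma 1 shows that $\tilde\theta$ is regular with probability one, so (3) adds no hypothesis to the model.

## 4 ASYMPTOTIC ANALYSIS

Section 4.1 proves the CLT for almost every bootstrapped parameter. Section 4.2 treats a prescribed parameter. We use two assumptions.

**Assumption 1** On $\Theta$: (i) $f$ is continuous; (ii) $yf$ and $af$ are differentiable; and (iii) $f(\theta)\,\mathbb E\|C(\theta,U)\|^2$ is bounded.

**Assumption 2** The number $r$ is fixed, $k\to\infty$, and $k=o(n^{2/(2+d)})$ as $n\to\infty$.

Both are contained in the hypotheses of Theorem 1 of HFS. Those hypotheses further require the following, none of which is used in Section 4.1:

- $f$ is bounded and its distribution has a polynomially decaying tail;
- the first two moments of $Y$ and of $A$, each multiplied by $f$, are bounded and twice differentiable;
- $\log(n)/k\to0$;
- at each $x$, the $r$-cycle average of $D(x,U)$ has positive variance and a finite third absolute moment.

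### 4.1 Analysis at a bootstrapped parameter

The Lebesgue differentiation theorem states that, for a locally integrable function on $\mathbb R^d$, the averages over balls centered at $x$ converge to the value at $x$ as the radius shrinks, for almost every $x$ (Folland 1999, Theorem 3.18). The next lemma follows by the standard extension to vector-valued functions, which we spell out.

**Lemma 1** Under Assumption 1(iii), Lebesgue-almost every $x\in\Theta$ is regular.

*Proof.* Take a dense sequence $g_1,g_2,\dots$ in $L^2((0,1);\mathbb R^2)$, and let $\delta_\ell(\theta)=\mathbb E\|C(\theta,U)-g_\ell(U)\|^2$. The functions $f$ and $\delta_\ell f$, set to zero outside $\Theta$, are locally integrable. Thus, for almost every $x\in\Theta$, as $h\downarrow0$,
$$\frac{F(h)}{V_dh^d}\to f(x)>0,\qquad \frac1{F(h)}\int_{B_h}\delta_\ell f\to\delta_\ell(x)\quad\text{for all }\ell .$$
Since $\delta(\theta)\le2\delta_\ell(\theta)+2\delta_\ell(x)$, we get $\limsup_{h\downarrow0}\varepsilon(h)\le4\inf_\ell\delta_\ell(x)=0$. $\square$

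**Theorem 1** Under Assumptions 1 and 2, the CLT (2) holds at every regular $x$. In particular, with probability one, it holds conditionally on the bootstrapped parameter.

*Proof.* The second claim follows from the first and Lemma 1, because $\tilde\theta$ has a pdf. Fix a regular $x$ and take $n$ large.

*Step 1: Enclose the neighbors in a ball.* Since $F$ is a continuous distribution function, we can choose $h=h_n$ with $F(h)=2k/n$. By (3), $h=O((k/n)^{1/d})$, so Assumption 2 gives $kh^2\to0$.

Let $G$ be the event that $\theta_{(1)},\dots,\theta_{(k)}$ all lie in $B_h$. The number of simulation parameters in $B_h$ is binomial with mean $2k$ and variance at most $2k$. Chebyshev's inequality therefore gives $\mathbb P(G^c)\le2/k$. Put $\bar\delta=\frac1k\sum_{i\le k}\delta(\theta_{(i)})$. As $\delta\ge0$,
$$\mathbb E[\bar\delta\,\mathbf 1_G]\le\frac1k\,\mathbb E\sum_{i=1}^n\delta(\theta_i)\mathbf 1\{\theta_i\in B_h\}=2\varepsilon(h)\to0. \tag{4}$$

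*Step 2: Compare with the reruns.* Let $m(\theta)=\mathbb E[D(\theta,U)]$ and $\bar m=\frac1k\sum_{i\le k}m(\theta_{(i)})$. The function $mf=yf-\eta(x)af$ is differentiable and vanishes at $x$, while $f$ is continuous and positive there. Hence $|m(\theta)|\le L\|\theta-x\|$ near $x$ for some constant $L$, and so $|\bar m|\le Lh$ on $G$.

Given $\theta_1,\dots,\theta_n$, the differences $D(\theta_{(i)},U_{ij})-D(x,U_{ij})$ are independent with means $m(\theta_{(i)})$. By Cauchy–Schwarz, their second moments are at most $(1+\eta(x)^2)\delta(\theta_{(i)})$. Adding the variance and the squared mean of their average gives
$$rk\,\mathbb E\big[(\widehat D-D^*)^2\,\big|\,\theta_1,\dots,\theta_n\big]\le(1+\eta(x)^2)\,\bar\delta+rk\,\bar m^2. \tag{5}$$
For the denominator, Jensen's inequality gives
$$\mathbb E\big[(\widehat A-A^*)^2\,\big|\,\theta_1,\dots,\theta_n\big]\le\bar\delta. \tag{6}$$
Multiply (5) and (6) by $\mathbf 1_G$ and take expectations. Both right-hand sides tend to zero, by (4) and $kh^2\to0$. Since $\mathbb P(G)\to1$, Markov's inequality shows that $\sqrt{rk}(\widehat D-D^*)$ and $\widehat A-A^*$ tend to zero in probability.

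*Step 3: Apply the i.i.d. limit theorems.* The variables $D^*$ and $A^*$ are averages of $rk$ i.i.d. copies of $D(x,U)$ and $A(x,U)$. These have finite variances and means $0$ and $a(x)>0$, respectively. The classical CLT, the weak law and Step 2 give
$$\sqrt{rk}\,\widehat D\xrightarrow{\mathscr D}\mathscr N(0,\sigma^2),\qquad\widehat A\xrightarrow{\mathbb P}a(x). \tag{7}$$
Now (2) follows from (1) and Slutsky's lemma. $\square$

This completes the main proof. It also explains the variance in (2): to first order, the kNN estimator is the standard estimator with all $rk$ cycles run at $x$.

### 4.2 Analysis at a prescribed parameter

A continuity condition removes the exceptional set. The second-moment condition below already follows from the hypotheses of HFS.

**Proposition 1** Let Assumptions 1 and 2 hold. Let $x$ be an interior point of $\Theta$, or any point of $\Theta$ if $\Theta$ is convex. Suppose that, as $\theta\to x$ in $\Theta$, $C(\theta,U)\to C(x,U)$ in distribution and $\mathbb E\|C(\theta,U)\|^2\to\mathbb E\|C(x,U)\|^2$. Then (2) holds at $x$.

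*Proof.* In either case, $B_h$ has volume at least a positive multiple of $h^d$ for small $h$. Continuity of $f$ then gives the first condition in (3).

Let $D'(\theta,\cdot)$ and $A'(\theta,\cdot)$ be the quantile functions of $D(\theta,U)$ and $A(\theta,U)$. The simulator $C'=(D'+\eta(x)A',A')$ has the same means as $C$ and satisfies Assumption 1.

Consider any sequence $\theta\to x$. Convergence in distribution makes the two quantile functions converge almost everywhere (van der Vaart 2000, Lemma 21.2). The nonnegative variables $\|C(\theta,U)\|^2$ converge in distribution and their expectations converge to that of the limit, so they are uniformly integrable (Billingsley 1999, Theorem 3.6). Hence $D'(\theta,U)^2$ and $A'(\theta,U)^2$ are uniformly integrable too. It follows that $C'(\theta,U)\to C'(x,U)$ in $L^2$.

Thus $x$ is regular for $C'$, and (7) holds for $C'$. But (7) concerns only the separate distributions of $\widehat D$ and $\widehat A$, which are the same for $C$ and $C'$. So (7), and with it (2), holds for $C$. $\square$

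The distributional condition holds for the usual parametric input models. Suppose a cycle reads i.i.d. inputs with pdf $p(z|\theta)$ until an almost surely finite stopping time $S$. Suppose also that the stopping rule and the outputs depend on $\theta$ only through those inputs. If $p(z|\theta)$ is continuous in $\theta$, Scheffé's lemma shows that the total variation distance $\tau(\theta)$ between $p(\cdot|\theta)$ and $p(\cdot|x)$ tends to zero as $\theta\to x$.

Couple each pair of inputs maximally, independently across pairs. For every $\ell$, the two cycles then differ with probability at most $\mathbb P(S>\ell\mid x)+\ell\tau(\theta)$. Letting $\theta\to x$ and then $\ell\to\infty$ proves convergence in distribution. For such models, the hypotheses of HFS therefore give (2) at every interior point of $\Theta$. Conditioning on the bootstrap sample, they also give it at every point of the ellipsoid design of HFS.

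**Remark 1** The proof also reaches the larger range of $k$ familiar from kNN regression (Mack 1981). Let Assumption 1 hold, and let $x$ be a regular interior point at which $yf$ and $af$ are twice differentiable. Then (2) holds for fixed $r$, $k\to\infty$ and $k=o(n^{4/(4+d)})$.

Only the last term of (5) needs a new bound. Condition on the distances $\rho_i=\|\theta_i-x\|$, which determine $G$ and the ranking. The $\theta_i$ remain independent, each with density proportional to $f$ on its sphere. The linear part of $mf$ integrates to zero over a sphere, so $\mathbb E[m(\theta_i)|\rho_i]=O(\rho_i^2)$, while $\mathrm{Var}[m(\theta_i)|\rho_i]\le L^2\rho_i^2$ for small $\rho_i$. Hence $k\,\mathbb E[\bar m^2\mathbf 1_G]=O(kh^4+h^2)\to0$.

## 5 COUNTEREXAMPLES

Theorem 1 departs from the statement of HFS in its variance and in allowing a null set of parameters. Both changes are necessary.

**Proposition 2** There are models satisfying all the listed hypotheses of Theorem 1 of HFS in which, respectively,

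(i) the limiting variance differs from $\sigma^2/V_d$ at every $x\in\Theta$;

(ii) the left-hand side of (2) has no limiting distribution at some interior point $x$.

*Proof.* Take $d=1$ and $k=\lfloor\sqrt n\rfloor$. Let the simulation and bootstrap parameters be uniform on $\Theta=(-1,1)$. Generate from $U$ two independent variables $V$ and $W$, uniform on $(-1,1)$, and define two types of cycle:
$$\text{type I: }(Y,A)=(2+W,\,2+V),\qquad\text{type II: }(Y,A)=(2-V,\,2+V).$$
Each is realized by earning reward at rate $Y/A$ during a cycle of length $A$. In both types, $Y$ and $A$ are uniform on $(1,3)$, so $\eta=1$ and $a=2$. The value of $\sigma^2$ is $2/3$ for type I and $4/3$ for type II. The hypotheses of HFS therefore hold for any measurable assignment of types to parameters.

For (i), use type I everywhere. Then $\delta=0$ and every point is regular. Theorem 1 gives the variance $1/6$, whereas $\sigma^2/V_1=1/3$.

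For (ii), take $x=0$. On the shell $1/(\ell+1)!<|\theta|\le1/\ell!$, $\ell\ge1$, use type I if $\ell$ is even and type II if $\ell$ is odd. For $n=4(\ell!)^2$, the radius in Step 1 is $h_n=1/\ell!$.

The type assigned to the single point $0$ affects neither $\eta(0)$ nor the distribution of the estimator. Along either parity of $\ell$, we may therefore give $0$ the type of the $\ell$th shell. Then $\delta$ vanishes on that shell and is at most $2/3$ elsewhere, so $\varepsilon(h_n)\le1/(\ell+1)$. The proof of Theorem 1 uses $\varepsilon$ only at $h_n$, and so it applies along each of these two subsequences. The limits are $\mathscr N(0,1/6)$ for even $\ell$ and $\mathscr N(0,1/3)$ for odd $\ell$. $\square$
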